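# Sharp rates for the Moreau–Yosida path of gradient constrained problems with a Hölder continuous threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods for the constraint $|\nabla y|\le\psi$ update the penalty parameter $\gamma$ by a model in which the path value functional approaches its limit like $1/\gamma$. The true worst-case order is determined here for positive Hölder thresholds $\psi$ on bounded convex or $C^2$ domains in $\mathbb R^n$, $n\ge2$. For loads in $L^2$ it is $1/\gamma$ if $\psi\in C^{1,1}$, but only $\gamma^{-\alpha/(\alpha+n-1)}$ if $\psi$ has smoothness $\alpha<2$. The slower order occurs for a fixed smooth load. For loads bounded in $H^{-1}$, the optimal uniform exponent is the minimum of $1/2$ and the exponent for $L^2$. Sharp Hölder error bounds for the feasibility residual and sharp rates for the limiting splitting iteration follow.

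## Introduction

A heterogeneous elasto-plastic material is modelled, in the simplest case, by

$$\text{minimize } J(y):=\tfrac12\int_\Omega|\nabla y|^2-\langle f,y\rangle\quad\text{over } M:=\{y\in H^1_0(\Omega): |\nabla y|\le\psi\text{ a.e.}\},\tag{P}$$

with load $f$ and plasticity threshold $\psi>0$. Let $y^*$ be the solution and $V^*:=J(y^*)$. Hintermüller and Rasch [15] approximate (P) by

$$V(\gamma):=\min_{y\in H^1_0(\Omega)}\Big\{J(y)+\frac\gamma2 r(y)^2\Big\},\qquad r(y):=\|(|\nabla y|-\psi)^+\|_{L^2},\tag{P$_\gamma$}$$

whose solution we call $y_\gamma$, and by two splitting problems. Eliminating the splitting variable shows that the latter have the values $V(\gamma)$ and $V(\gamma/2)$. Following [14], all three methods choose $\gamma$ by fitting the model $C_1-C_2/(E+\gamma)$ to $V$.

This model predicts $V^*-V(\gamma)\sim1/\gamma$ for every material. We ask how the decay actually depends on the smoothness of $\psi$. Write $\psi\in\mathcal C^\alpha$ if $\psi$ is the restriction of a function in $C^{0,\alpha}(\mathbb R^n)$, for $0<\alpha\le1$, or in $C^{1,\alpha-1}(\mathbb R^n)$, for $1<\alpha\le2$. On convex or $C^2$ domains with $n\ge2$, the best exponents in $V^*-V(\gamma)\le C\gamma^{-(\cdot)}$ are as follows.

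| loads bounded in | $0<\alpha<2$ | $\alpha=2$ |
|---|---|---|
| $L^2(\Omega)$ | $\dfrac{\alpha}{\alpha+n-1}$ | $1$ |
| $H^{-1}(\Omega)$ | $\min\Big\{\dfrac12,\dfrac{\alpha}{\alpha+n-1}\Big\}$ | $\dfrac12$ |

We denote the entry in the first row by $\beta$ and that in the second by $\bar\beta=\min\{\beta,1/2\}$. Note that $\beta$ jumps from $2/(n+1)$ to $1$ at $\alpha=2$. The reason is that below $C^{1,1}$ the geodesics of the metric $\psi^2dx^2$ may merge, as known since Hartman [13]. The load on an open set can then be carried by a single curve.

The order $1/\gamma$ holds whenever (P) has a multiplier in $L^2$. For constant $\psi$, integrable multipliers go back to Brezis [5] and to estimates for transport densities [7, 9]. The closest result for variable $\psi$ that we know is due to Azevedo and Santos [3]. They obtain multipliers in Lebesgue spaces for bounded loads if $\Delta\psi^2$ is nonpositive or sufficiently small. Our result for $\alpha=2$ gives an $L^2$ multiplier without such a condition. Fractional Moreau–Yosida rates are known in optimal control [16, 21], where a state equation supplies a priori regularity that is absent here. For fixed convex constraints, Müller [19] proved qualitatively that nearly feasible functions can be corrected to uniformly nearly feasible ones. Corollary 4.1 gives the optimal modulus for the distance to $M$.

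Our main tool is partial balayage [12], which has recently replaced the Calderón–Zygmund decomposition in [20]. We use it to spread a concentrated multiplier to bounded density. On the region where mass moves, the competitor is modified so that its constraint violation is almost a subsolution. This step uses the classical Bernstein and Bochner computations.

**Notation.** We write $\|y\|:=\|\nabla y\|_{L^2}$, and $\operatorname{dist}$ refers to this norm. Functions in $H^1_0$ are extended by zero, and $y^\circ$ minimizes $J$ over $H^1_0(\Omega)$. Generic constants $c,C>0$ depend only on $\Omega,\alpha,\psi$ and a bound for the relevant norm of $f$.

Section 1 constructs approximate multipliers and Section 2 spreads them. The table is proved in Section 3, and Section 4 draws the consequences for the algorithms.

## 1. Approximate Multipliers

**1.1. Assumptions and Smoothing.** Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain that is convex or of class $C^2$. Moreover $\psi\in\mathcal C^\alpha$, $0<\alpha\le2$, is positive on $\bar\Omega$.

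We exhaust $\Omega$ by uniformly Lipschitz $C^\infty$ domains $G$ with outer normal $\nu$. They can be chosen such that $\kappa:=\operatorname{div}_{\partial G}\nu\ge-C$ and $\partial_\nu\zeta\ge1$ on $\partial G$, for one fixed $\zeta\in C^\infty(\mathbb R^n)$. If $\Omega$ is convex, take convex $G$ and $\zeta=C|x-x_0|^2$ with $x_0\in\Omega$. Otherwise mollify a defining function.

For small $\ell>0$, mollify $\psi^2$ at scale $\ell$ with an even kernel and subtract $C\ell^\alpha$. This gives a smooth $\varphi$ with

$$c\le\varphi\le\psi^2\le\varphi+C\ell^\alpha,\qquad|\nabla\varphi|\le C\ell^{\min\{\alpha,1\}-1},\qquad|D^2\varphi|\le C\ell^{\alpha-2}.\tag{1.1}$$

We need two weights. The first is

- $\vartheta:=1$ if $\alpha<1$;
- $\vartheta:=e^{c_1\zeta}$ if $1\le\alpha<2$, with $c_1$ so large that $\partial_\nu(\vartheta\varphi)\ge0$;
- $\vartheta:=1/\varphi$ if $\alpha=2$.

The second is $\omega:=e^{c_2\zeta}$, with $c_2$ so large that

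$$2\kappa+2\partial_\nu\log\omega-\partial_\nu\log\vartheta\ge0\quad\text{on }\partial G.\tag{1.2}$$

Both $\log\vartheta$ and $\log\omega$ are bounded in $C^2$. With $\Delta_\omega:=\Delta+\nabla\log\omega\cdot\nabla$, we have for $\alpha<2$

$$|\nabla(\vartheta\varphi)|^2+|\Delta_\omega(\vartheta\varphi)|\le C\ell^{\alpha-2}\ \text{ in }G,\qquad\partial_\nu(\vartheta\varphi)\ge-C\ell^{\alpha-1}\ \text{ on }\partial G.\tag{1.3}$$

In Sections 1 and 2 the load is smooth and unmarked integrals are over $G$. No constant depends on $G$ or $\ell$, or on the parameters $k,\Lambda$ below. We write $f=-\operatorname{div}F$ with $\|F\|_{L^2}\le C$.

**1.2. An Auxiliary Problem.** For an integer $k\ge n$, let $v=v_k\in W^{1,2k+2}_0(G)$ solve

$$-\operatorname{div}(\mu\nabla v)=f,\qquad\mu:=1+\Big(\frac{1+q}2\Big)^k,\qquad q:=\frac s\varphi,\qquad s:=|\nabla v|^2.\tag{1.4}$$

This is the Euler equation of a strictly convex functional and is of nondegenerate $p$-Laplace type. For smooth data, bounded solutions of such equations have Hölder continuous gradients up to the boundary [17]. Schauder theory then gives $v\in C^\infty(\bar G)$.

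**Lemma 1.1** *We have $\int\mu(1+s)\le C$ and $(\mu-1)(\varphi-s)\le C/k$. Along a subsequence, $v_k$ converges uniformly to some $v_\infty\in M$, and $J(v_k)\ge V^*-o(1)$. Moreover, with $o(1)$ independent of $h$,*

$$V^*\le J(h)+\tfrac12\int(\mu-1)(|\nabla h|^2-\varphi)+o(1)\qquad\text{for all }h\in H^1_0(G).\tag{1.5}$$

*Proof.* Testing (1.4) with $v$ and using $\mu\ge1$ gives $\int\mu s\le C$. Also $\mu\le2$ where $q\le1$, so $\int\mu\le C$. The pointwise bound follows from $t^k(1-t)\le1/k$ for $t\ge0$.

Since $\int((1+q)/2)^k\le C$, a subsequence converges uniformly and weakly in every $W^{1,p}$, $p<\infty$. Its limit satisfies $|\nabla v_\infty|^2\le\varphi\le\psi^2$, and $\liminf J(v_k)\ge J(v_\infty)\ge V^*$. Finally, by (1.4), $h=v$ minimizes the quadratic functional in (1.5). ∎

From now on $k$ belongs to this subsequence and is large, depending on $G,\ell,f$. In particular $|v-v_\infty|\le\ell$.

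**1.3. Concentration.** The next lemma says that, in an averaged sense, $\mu$ is no more concentrated than length measure on a curve.

**Lemma 1.2** *There is a function $P$ on $G$ with $1\le P\le C|\log\ell|^{1/2}$ such that*

$$\int_{B_R(x)\cap G}\mu\le CR\,P(x)\quad(x\in G,\ R\ge\ell),\qquad\int P^5\mu\le C.$$

*Proof.* Fix $x$ and $R$. Put $t:=v(x)^+$, $c_0:=\frac12\min\sqrt\varphi$ and

$$\varrho(x'):=(\max\psi+3)R+c_0|x'-x|,\qquad a_-:=(t-\varrho)^+,\qquad a_+:=t+\varrho.$$

Then $\varrho\le a_+-a_-\le2\varrho$. Let $Z$ be $(v-a_-)/(a_+-a_-)$ truncated to $[0,1]$. It is Lipschitz and vanishes on $\partial G$. Its gradient is zero a.e. outside $O:=\{a_-<v<a_+\}$, and on $O$

$$\nabla Z=\frac{\nabla v-(1-Z)\nabla a_--Z\nabla a_+}{a_+-a_-}.$$

Testing (1.4) with $Z$ yields

$$\int_O\mu\,\frac{s-c_0\sqrt s}{a_+-a_-}\le\int|F|\,\frac{\sqrt s+c_0}{\varrho}.$$

On $\{q\ge1\}$ we have $s-c_0\sqrt s\ge c$. The set $\{q<1\}$ contributes at least $-C\int\varrho^{-1}\ge-C$ to the left side. The set $\{q>2\}$ contributes at most $1$ to the right side for large $k$, because $\int_{\{q>2\}}s\le C(2/3)^k$.

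Since $v_\infty$ is Lipschitz with constant $\max\psi$, the set $O$ contains $B_R(x)\cap\{v>0\}$. Repeat the argument for $-v$. Recalling that $\mu\le2$ on $\{q<1\}$, which includes almost all of $\{v=0\}$, we obtain

$$\int_{B_R(x)\cap G}\mu\le CR\Big(1+\int\frac{|F(x')|\,dx'}{R+|x-x'|}\Big)\le CR\,(1+|\log R|)^{1/2}.\tag{1.6}$$

Put $\Gamma:=(\ell+|x-x'|)^{-1}$ and $P(x):=1+\int|F|\Gamma\,dx'$. Only the moment bound remains. Hölder's inequality gives

$$\int|F|\Gamma\,dx'\le\Big(\int|F|^2\Gamma^{1/2}dx'\Big)^{1/5}\Big(\int|F|^2dx'\Big)^{3/10}\Big(\int\Gamma^{9/5}dx'\Big)^{1/2}.$$

The last two factors are bounded. Dyadic summation of (1.6) shows that $\int\Gamma^{1/2}\mu(x)\,dx\le C$ for every $x'\in G$. Fubini's theorem concludes the proof. ∎

**1.4. Square Integrability.** For $\alpha=2$ and square integrable loads there is no concentration. The proof is a weighted version of the method in [7].

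**Lemma 1.3** *If $\alpha=2$ and $\|f\|_{L^2}\le C$, then $\|\mu\nabla v\|_{L^2}\le C$ for large $k$.*

*Proof.* Let $w=e^\eta$, let $X$ be a smooth field normal to $\partial G$, and put $d:=w^{-1}\operatorname{div}(wX)$. Integrating $\operatorname{div}\big(w[(X\cdot\nabla)X-dX]\big)$ gives the Reilly-type identity

$$\int wd^2=\int w\big[\operatorname{tr}((DX)^2)-D^2\eta(X,X)\big]+\int_{\partial G}w(\kappa+\partial_\nu\eta)|X|^2.$$

Take $\eta=\log\omega-Kv^2/2$, with $K$ to be chosen, and $X=(\mu/w)\nabla v$. Put $t:=\nabla v\cdot\nabla\log(\mu/w)$. The left side is $\int f^2/w$. The interior integrand on the right is $\mu^2/w$ times

$$|D^2v|^2+t^2+Ks^2+\big(\nabla\log\mu-\nabla\log\omega+\tfrac32Kv\nabla v\big)\cdot\nabla s-D^2\log\omega(\nabla v,\nabla v).$$

Insert $\nabla s=\varphi\nabla q+q\nabla\varphi$ and use

$$\int\frac{\mu^2}wq\,\nabla\log\mu\cdot\nabla\varphi=-\frac12\int\mu^2\operatorname{div}\Big(\frac{q\nabla\varphi}w\Big)+\frac12\int_{\partial G}\frac{\mu^2}ws\,\partial_\nu\log\varphi.$$

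By (1.2), the boundary terms have a nonnegative sum. With $\mu':=d\mu/dq$ and $C$ independent of $K$, it follows that

$$\int\frac{f^2}w\ge\int\frac{\mu^2}w\Big[|D^2v|^2+t^2+Ks^2+\frac{\mu'}\mu\varphi|\nabla q|^2-C(1+K|v|\sqrt s)|\nabla q|-Cs-CK|v|s^{3/2}\Big].$$

Equation (1.4) reads $Kvs=t+\Delta v+f/\mu+\nabla v\cdot\nabla\log\omega$. Therefore

$$Cs+CK|v|s^{3/2}\le t^2+\tfrac12|D^2v|^2+f^2/\mu^2+C's,$$

with $C'$ independent of $K$. Fix $K$ with $K\varphi\ge C'+2$. Since $|v|\le C$, we arrive at

$$2\int\frac{f^2}w\ge\int\frac{\mu^2}w\Big[\tfrac12|D^2v|^2+Ks^2-C's+\frac{\mu'}\mu\varphi|\nabla q|^2-C(1+\sqrt s)|\nabla q|\Big].$$

On $\{q\ge1\}$ we have $\mu'/\mu\ge k/(2+2q)$. The last two terms are then at least $-Cs^2/k$, so the bracket is at least $s$ for large $k$. On $\{q<1\}$ we have $\mu\le2$ and $|\nabla q|\le C(1+|D^2v|)$, so the bracket is at least $-C$. Hence $\int\mu^2s\le C$. ∎

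## 2. A Sweeping Method

**2.1. Partial Balayage.** We spread $\mu$ to a density of order $\Lambda$.

**Lemma 2.1** *Let $A\in C(\bar G)$ with $c\le A\le C$, and let $\Lambda$ exceed a sufficiently large constant. There are $0\le U\in H^1(G)$ and a unique $\lambda:G\to[0,1]$ with $(1-\lambda)U=0$ and*

$$\int A\nabla U\cdot\nabla\xi=\int\vartheta^{-1}(\mu-\Lambda\lambda A)\,\xi\qquad\text{for all }\xi\in H^1(G).\tag{2.1}$$

*We have $\int\lambda\le C/\Lambda$. If $\Lambda=C_*\ell^{1-n}$ with a sufficiently large constant $C_*$, then*

$$\int U\le C\ell^2,\qquad\int_{\partial G}U\le C\ell.\tag{2.2}$$

*Proof.* The convex functional $\int\frac12A|\nabla U|^2+\vartheta^{-1}(\Lambda AU^+-\mu U)$ is coercive on $H^1(G)$, because $0<\int\mu/\vartheta<\Lambda\int A/\vartheta$. Replacing $U$ by $U^+$ does not increase it. So it has a nonnegative minimizer, whose optimality condition is (2.1). Testing the difference of two solutions with itself shows that $\nabla U$, and hence $\lambda$, is unique. The choice $\xi=1$ bounds $\int\lambda$.

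For (2.2), let $S_t$ be the Neumann heat semigroup of $\operatorname{div}(A\nabla\cdot)$. It preserves positivity and mass. For $t\le1$ its kernel is at most $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$, where $C$ depends only on the bounds for $A$ and the Lipschitz character of $G$ [6, Section 3.2].

Let $\mu_j$ be the restriction of $\mu/\vartheta$ to $\{2^j\le P<2^{j+1}\}$, $j\ge0$, and put $\ell_j:=4^j\ell$. By Lemma 1.2, only indices with $\ell_j\le1$ occur, and $\int\mu_j\le C32^{-j}$. Also, $\mu_j$ has mass at most $C2^jR$ in every ball of radius $R\ge\ell$. Hence

$$\tilde\mu:=\sum_jS_{\ell_j^2}\mu_j\le C\sum_j2^j\ell_j^{1-n}\le C\ell^{1-n}.$$

The function $W:=\sum_j\int_0^{\ell_j^2}S_t\mu_j\,dt\ge0$ solves the Neumann problem $-\operatorname{div}(A\nabla W)=\mu/\vartheta-\tilde\mu$. The kernel has boundary integral at most $Ct^{-1/2}$, so

$$\int W\le C\sum_j\ell_j^2\,32^{-j}\le C\ell^2,\qquad\int_{\partial G}W\le C\sum_j\ell_j\,32^{-j}\le C\ell.$$

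Since $\lambda=1$ where $U>W$,

$$\int A|\nabla(U-W)^+|^2=\int(\tilde\mu-\Lambda A/\vartheta)(U-W)^+.$$

For large $C_*$, the first factor on the right is negative. Thus $U\le W$. ∎

**2.2. The Comparison Function.** Let $u\in C_c^\infty(G)$ satisfy $|u|+|\nabla u|\le C_0$ for a constant $C_0$. For smooth $h$ and $S:=|\nabla h|^2$, Bochner's formula reads

$$\tfrac12\Delta_\omega S=|D^2h|^2+\nabla h\cdot\nabla\Delta_\omega h-D^2\log\omega(\nabla h,\nabla h).$$

Apply the product rule and absorb the terms linear in $D^2h$ into $\vartheta|D^2h|^2$. This gives

$$\tfrac12\Delta_\omega(\vartheta S)\ge\nabla h\cdot\nabla(\vartheta\Delta_\omega h)-C''S,\tag{2.3}$$

where $C''$ depends only on $n$ and the $C^2$ bounds for $\log\vartheta$ and $\log\omega$. Now fix a constant $K$ with $K\vartheta\varphi\ge C''+1$, and set

$$\Phi(t):=\int_0^te^{-K\tau^2/2}d\tau,\qquad b(\Phi(t)):=e^{-Kt^2},\qquad Y:=\Phi(u).$$

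On $I:=\Phi([-C_0-1,C_0+1])$, the functions $b>0$ and $\Phi^{-1}$ are smooth.

**Lemma 2.2** *If $\Lambda$ exceeds a sufficiently large constant, there is $z\in\bigcap_{p<\infty}W^{1,p}_0(G)$ such that $H:=Y-z$ takes values in $I$ and*

$$\int\omega\nabla z\cdot\nabla\xi+\Lambda\int(1-\lambda)\omega z\xi=\int\lambda\omega\big(\nabla Y\cdot\nabla\xi-\tfrac12\varphi\,b'(H)\xi\big)\quad\text{for all }\xi\in H^1_0(G).\tag{2.4}$$

*Here $\lambda$ is given by Lemma 2.1 for $A=\omega\,b(H)$.*

*Proof.* Let $\mathcal B\subset C(\bar G)$ be the closed ball about $0$ of radius $\Phi(C_0+1)-\Phi(C_0)$. For $\bar z\in\mathcal B$, put $H=Y-\bar z$, compute $\lambda$, and solve the linear problem (2.4) for $z$.

The zeroth order coefficient is nonnegative. Stampacchia's maximum estimate [11, Chapter 8] therefore gives

$$\|z\|_{L^\infty}\le C\|\lambda\|_{L^{2n}}\le C\Lambda^{-1/(2n)},$$

so $z\in\mathcal B$. For fixed $\Lambda$ and $G$, linear $L^p$ theory bounds $z$ in every $W^{1,p}$. The map $\bar z\mapsto z$ thus has relatively compact range.

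It is also continuous. If $\bar z_i\to\bar z$, then along a subsequence $U_i$ converges weakly in $H^1$ and $\lambda_i$ converges weakly$^*$. Both (2.1) and $\int(1-\lambda_i)U_i=0$ pass to the limit. Uniqueness identifies the limit of $\lambda_i$, and then (2.4) identifies that of $z_i$. Schauder's fixed point theorem applies. ∎

Put $h:=\Phi^{-1}(H)$, so that $A=\omega e^{-Kh^2}$. Since $\nabla Y$ is bounded, the chain rule and Poincaré's inequality give

$$|u-h|\le C|z|,\qquad\|u-h\|\le C\|z\|.\tag{2.5}$$

**Lemma 2.3** *Let $\Lambda$ be as in Lemma 2.2, with $\Lambda=C_*\ell^{1-n}$ if $\alpha<2$. Then*

$$\int\mu(|\nabla h|^2-\varphi)\le\Lambda\int\lambda\omega\big(|\nabla H|^2-\varphi\,b(H)\big)+C\ell^\alpha.$$

*Proof.* Put $S:=|\nabla h|^2$ and $Q:=\vartheta(S-\varphi)\in L^2(G)$. The claim is that $\int\vartheta^{-1}(\mu-\Lambda\lambda A)Q\le C\ell^\alpha$.

Since $A\in W^{1,p}$ for all $p<\infty$, we have $U\in W^{2,p}(G)\cap C^1(\bar G)$. In particular,

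$$\Lambda\lambda A=\mu\quad\text{a.e. on }\{U=0\}.\tag{2.6}$$

On the relatively open set $D:=\{U>0\}\subset\bar G$ we have $\lambda=1$, and (2.4) becomes $\Delta_\omega H=-\frac12\varphi\,b'(H)$. Hence $h$ is smooth in $D$, up to $\partial G$, and

$$\Delta_\omega h=Kh(S+\varphi).$$

Insert this into (2.3). Since $A^{-1}\operatorname{div}(A\nabla\cdot)=\Delta_\omega-2Kh\nabla h\cdot\nabla$, we get in $D$

$$\frac{\operatorname{div}(A\nabla Q)}{2A}\ge S+2Kh\nabla h\cdot\nabla(\vartheta\varphi)-\tfrac12\Delta_\omega(\vartheta\varphi)\ge-K^2h^2|\nabla(\vartheta\varphi)|^2-\tfrac12\Delta_\omega(\vartheta\varphi).\tag{2.7}$$

On $D\cap\partial G$ we have $h=0=\Delta_\omega h$, so $\partial_\nu S=-2(\kappa+\partial_\nu\log\omega)S$. By (1.2),

$$\partial_\nu Q\le-\partial_\nu(\vartheta\varphi).\tag{2.8}$$

As $Q$ need not be smooth up to the free boundary, we use a cutoff. Let $\chi\in C^{1,1}$ vanish on $[0,\varepsilon]$, with $\chi''=\varepsilon^{-1}\mathbf 1_{(\varepsilon,2\varepsilon)}$. Testing (2.1) with $\chi'(U)Q$ gives

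$$\int\vartheta^{-1}(\mu-\Lambda\lambda A)\chi'(U)Q=\int A\nabla\chi(U)\cdot\nabla Q+\int A\chi''(U)|\nabla U|^2Q.\tag{2.9}$$

Integrate the first term on the right by parts, and use (2.7), (2.8) and $0\le\chi(U)\le U$. For $\alpha=2$ this term is nonpositive, because $\vartheta\varphi=1$. For $\alpha<2$, (1.3) and (2.2) bound it by

$$C\ell^{\alpha-2}\int U+C\ell^{\alpha-1}\int_{\partial G}U\le C\ell^\alpha.$$

For the second term we argue as in [18]. Since $\partial_\nu U=0$,

$$\int\frac{|\nabla U|^4}{(U+\varepsilon)^2}=\int\frac{\operatorname{div}(|\nabla U|^2\nabla U)}{U+\varepsilon}\le C\|D^2U\|_{L^2}\Big(\int\frac{|\nabla U|^4}{(U+\varepsilon)^2}\Big)^{1/2}.$$

Thus $|\nabla U|^2/U\in L^2(D)$. The last term of (2.9) is bounded by $C\int_{\{\varepsilon<U<2\varepsilon\}}|Q||\nabla U|^2/U$, which tends to zero with $\varepsilon$. Letting $\varepsilon\to0$ and using (2.6) proves the claim. ∎

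**Proposition 2.4** *In the setting of Lemma 2.3, put $N:=\int\omega|\nabla z|^2+\Lambda\int(1-\lambda)\omega z^2$. Then*

$$V^*\le J(u)+C\Lambda^{1/2}r(u)+C\ell^\alpha+\Big[\langle f,u-h\rangle+C\|z\|_{L^2}-\tfrac14\Lambda N\Big]+o(1).\tag{2.10}$$

*Proof.* Expand $|\nabla H|^2=|\nabla Y-\nabla z|^2$ and use (2.4) with $\xi=z$. This gives

$$\begin{aligned}\int\lambda\omega\big(|\nabla H|^2-\varphi b(H)\big)={}&\int\lambda\omega\,b(Y)(|\nabla u|^2-\varphi)-2N+\int\lambda\omega|\nabla z|^2\\&+\int\lambda\omega\varphi\big(b(Y)-b(H)-b'(H)z\big).\end{aligned}$$

The last integral is at most $C\int\lambda z^2\le C\|\lambda\|_{L^n}\|z\|^2\le N/2$ for large $\Lambda$. With $m:=\Lambda\lambda\omega\,b(Y)$, Lemma 2.3 therefore yields

$$\int\mu(|\nabla h|^2-\varphi)\le\int m(|\nabla u|^2-\varphi)-\tfrac12\Lambda N+C\ell^\alpha.$$

By (2.6), $\Lambda\lambda A\ge1$ a.e. for large $\Lambda$. Hence $m\ge b(Y)/b(H)\ge1-C|z|$. Also $\int m\le C$ and $\int m^2\le C\Lambda$. Using (1.1) and $|\nabla u|\le C_0$, we find

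$$\int(m-1)(|\nabla u|^2-\varphi)\le\int m(|\nabla u|^2-\varphi)^++C\int|z|\le C\Lambda^{1/2}r(u)+C\ell^\alpha+C\|z\|_{L^2}.$$

Inserting the last two displays into (1.5) proves (2.10). ∎

## 3. The Path Value Functional

**3.1. Upper Bounds.** We first bound the energy that can be gained by violating the constraint.

**Theorem 3.1** *Let $\Omega$ and $\psi$ be as in Section 1.1. Put $\theta:=2\beta/(1+\beta)$ for loads bounded in $L^2(\Omega)$, and $\theta:=2\bar\beta/(1+\bar\beta)$ for loads bounded in $H^{-1}(\Omega)$. Then*

$$V^*\le J(y)+C\,r(y)^\theta\qquad\text{for all }y\in H^1_0(\Omega).$$

*Proof.* Since $V^*\le0$ and $J\ge-C$, only small $r(y)>0$ matter. Such $y$ form a bounded set, on which $J$ is Lipschitz. By density we may assume that $f$ is smooth.

We use the Lipschitz truncation lemma [1, 8]. For $t>0$ it provides a Lipschitz function $u$, vanishing on $\partial\Omega$, with $|\nabla u|\le Ct$ and $u=y$ a.e. where the maximal function of $|\nabla y|$ is at most $t$. For $t=2\max\psi$, the exceptional set has measure at most $Cr(y)^2$. Hence $\|y-u\|+r(u)\le Cr(y)$.

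Mollifying $\operatorname{sign}(u)(|u|-\varepsilon)^+$ approximates $u$ in $H^1_0$ with the same gradient bound. So it suffices to treat $u$ as in Section 2.2, with $G\supset\operatorname{supp}u$ and $r:=r(u)>0$ small.

*Loads in $H^{-1}$.* By (2.5), the bracket in (2.10) is at most $C\sqrt N-\Lambda N/4\le C/\Lambda$. Letting $k\to\infty$ gives

$$V^*-J(u)\le C(\Lambda^{1/2}r+\ell^\alpha+\Lambda^{-1}).$$

If $\alpha=2$, let $\ell\to0$ and take $\Lambda=r^{-2/3}$. If $\alpha<2$, the right side is at most $C(\ell^{-(n-1)/2}r+\ell^a)$, where $a:=\min\{\alpha,n-1\}$. The choice $\ell^{a+(n-1)/2}=r$ gives the exponent $2a/(2a+n-1)=2\bar\beta/(1+\bar\beta)$.

*Loads in $L^2$, $\alpha<2$.* For $n\ge3$ we have $\beta=\bar\beta$, so let $n=2$. Then $H^1_0$ embeds into every $L^p$, $p<\infty$, and

$$\int z^2=\int(1-\lambda)z^2+\int\lambda z^2\le C\big(\Lambda^{-1}+\|\lambda\|_{L^{2/\alpha}}\big)N\le C\Lambda^{-\alpha/2}N.$$

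The bracket in (2.10) is now at most $C\|z\|_{L^2}-\Lambda N/4\le C\Lambda^{-1-\alpha/2}\le C\ell^\alpha$. We conclude as before, with $a=\alpha$.

*Loads in $L^2$, $\alpha=2$.* Convexity, (1.4) and Lemma 1.1 give

$$J(v)-J(u)\le\int(\mu-1)\nabla v\cdot\nabla(u-v)\le\|\mu\nabla v\|_{L^2}\,\|(|\nabla u|-\sqrt\varphi)^+\|_{L^2}+C/k.$$

Apply Lemma 1.3, let $k\to\infty$, and then let $\ell\to0$. ∎

**Theorem 3.2** *Let $\Omega$ and $\psi$ be as in Section 1.1. For loads bounded in $L^2(\Omega)$ and all $\gamma>0$,*

$$\tfrac12\|y_\gamma-y^*\|^2+\tfrac\gamma2r(y_\gamma)^2\le V^*-V(\gamma)\le C\gamma^{-\beta}.$$

*For loads bounded in $H^{-1}(\Omega)$, the same holds with $\bar\beta$ in place of $\beta$.*

*Proof.* Write $r=r(y_\gamma)$. Theorem 3.1 gives

$$V^*-V(\gamma)\le Cr^\theta-\tfrac\gamma2r^2\le C\gamma^{-\theta/(2-\theta)},$$

which is the upper bound. Testing the Euler equation of (P$_\gamma$) with $y^*-y_\gamma$ gives $J'(y_\gamma)(y^*-y_\gamma)\ge\gamma r^2$. Expanding $J$ about $y_\gamma$ yields the lower bound. ∎

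For $\alpha=2$ and $f\in L^2$, the functions $\gamma(1-\psi/|\nabla y_\gamma|)^+$ are thus bounded in $L^2$. Since $y_\gamma\to y^*$ strongly, any weak limit $\lambda^*\ge0$ satisfies

$$-\operatorname{div}((1+\lambda^*)\nabla y^*)=f,\qquad\lambda^*(\psi-|\nabla y^*|)=0.$$

This is the multiplier announced in the introduction.

**3.2. Optimality of the Exponents.** Assume $0\in\Omega$. For small $a>0$, fix $y_0\in C_c^\infty(\Omega)$ with $|\nabla y_0|\le1$ and $y_0=x_1$ on $\mathcal Q:=(-6a,6a)^n$. To obtain it, truncate $x_1$ at $\pm(c-|x|)^+$ and mollify.

**Theorem 3.3** *For every $0<\alpha<2$ there are a positive $\psi\in\mathcal C^\alpha$ and $f\in C_c^\infty(\Omega)$ such that*

$$V^*-V(\gamma)\ge c\,\gamma^{-\alpha/(\alpha+n-1)}\qquad\text{for all large }\gamma.$$

*Proof.* Put $\rho:=|(x_2,\dots,x_n)|$ and $p:=1+\alpha/2\in(1,2)$. Choose nonnegative $\chi_0,\chi_1\in C_c^\infty(\mathcal Q)$, even in $x_1$, with $\chi_0=1$ on $[-4a,4a]^n$ and $\chi_1=1$ on $\operatorname{supp}\chi_0$. For small $\varepsilon>0$ define

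$$\bar y:=y_0+\varepsilon x_1\chi_0\rho^p,\qquad f:=-\Delta y_0+x_1\chi_1.$$

Let $\psi:=|\nabla\bar y|$ in $\mathcal Q$ and $\psi:=1$ elsewhere. Then $\bar y\in M$. The function $\psi^2-1$ is a combination of $\rho^p$, $\rho^{2p}$, $\nabla\rho^{2p}$ and $\rho^\alpha$ with small smooth coefficients. Hence $\psi$ is positive and belongs to $\mathcal C^\alpha$.

*The solution is $\bar y$.* The function $f_0:=f+\Delta\bar y$ is integrable, supported in $\mathcal Q$, and odd in $x_1$. We have $\Delta\rho^p\ge0$, and the other terms of $\Delta(x_1\chi_0\rho^p)$ are $O(|x_1|)$. So $f_0\ge0$ for $x_1>0$ if $\varepsilon$ is small.

In $\mathcal Q$ the field $\nabla\bar y$ is continuous, has first component at least $1/2$, and equals $e_1$ off $\operatorname{supp}\chi_0$. From any $x\in\mathcal Q$ with $x_1>0$, an integral curve of $-\nabla\bar y$ therefore reaches $\{x_1=0\}$ within $\mathcal Q$. Its $\psi$-weighted length is $\bar y(x)$. Together with its mirror image, it joins $x$ to the reflected point $\bar x$.

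Thus $y(x)-y(\bar x)\le2\bar y(x)$ for every $y\in M$. It follows that $J'(\bar y)(y-\bar y)=-\int_\Omega f_0(y-\bar y)\ge0$, that is, $y^*=\bar y$.

*A competitor.* Let $T_1$ be smooth and nondecreasing, with $T_1=0$ on $(-\infty,a]$ and $T_1=1$ on $[2a,\infty)$. Let $T_2$ be smooth and nonincreasing, with $T_2=1$ on $(-\infty,3a]$ and $T_2=0$ on $[4a,\infty)$. For small $\delta,w>0$ put

$$z:=\delta\,T_1\big(x_1-B\max\{\rho,w\}^{2-p}\big)\,T_2(x_1).$$

Fix $B$ so large that $B\varepsilon p(2-p)a\ge3$ and $\operatorname{supp}z\subset[a,4a]\times[-4a,4a]^{n-1}$. On this set $y^*=x_1(1+\varepsilon\rho^p)$ and $1\le\partial_1y^*\le2$.

With $\Theta:=T_1'T_2+T_1|T_2'|$, we find for $\rho>w$

$$\nabla y^*\cdot\nabla z=\delta T_1'T_2\big(\partial_1y^*-B\varepsilon p(2-p)x_1\big)+\delta T_1T_2'\,\partial_1y^*\le-\delta\Theta,\qquad|\nabla z|^2\le C\delta^2\rho^{-\alpha}\Theta.$$

Choose $w^\alpha=C\delta$. Then $|\nabla(y^*+z)|\le\psi$ for $\rho>w$, while $|\nabla z|\le C\delta$ for $\rho<w$. Moreover $f\ge a$ on $\operatorname{supp}z$, and $z=\delta$ on a set of fixed positive measure. Since $|\nabla y^*|=\psi$ on $\operatorname{supp}z$,

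$$V(\gamma)-V^*\le C\delta w^{n-1}-c\delta+C\gamma\delta^2w^{n-1}.$$

Taking $\delta$ to be a small multiple of $\gamma^{-\alpha/(\alpha+n-1)}$ concludes the proof. ∎

For the remaining entries of the table we use the following observation. Let $u$ have projection $\bar u$ onto $M$, with $d:=\|u-\bar u\|\in(0,1]$. The load $f_u:=-\Delta(\bar u+(u-\bar u)/d)$ has $H^{-1}$ norm at most $1+\|\psi\|_{L^2}$. For this load,

$$y^*=\bar u,\qquad V^*-J(u)=d-d^2/2\ge d/2.\tag{3.1}$$

**Proposition 3.4** *(i) For all data, $V^*-V(\gamma)\ge\operatorname{dist}(y^\circ,M)^2/(2+2\gamma)$.*

*(ii) For $\psi\equiv1$ and large $\gamma$, the supremum of $V^*-V(\gamma)$ over $\|f\|_{H^{-1}}\le1+|\Omega|^{1/2}$ is at least $c\gamma^{-1/2}$.*

*Proof.* (i) Use the competitor $y^*+(y^\circ-y^*)/(1+\gamma)$.

(ii) Let $\chi\not\equiv0$ and $\eta$ be nonnegative cutoffs in the variables other than $x_2$, supported in $(-6a,6a)^{n-1}$, with $\eta=1$ near $\operatorname{supp}\chi$. For small $t>0$ put

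$$u:=y_0+t\chi\,(t^2-|x_2|)^+.$$

Then $r(u)\le Ct^3$ and $ct^2\le\|u-y_0\|\le Ct^2$. Let $\bar u$ and $d$ be as above. In $\mathcal Q$, feasibility of $\bar u$ means $|\nabla(\bar u-y_0)|^2\le-2\partial_1(\bar u-y_0)$. Integration by parts and the trace inequality give

$$\int_{|x_2|<t^2}\eta\,|\nabla(\bar u-y_0)|^2\le2\int_{|x_2|<t^2}\partial_1\eta\,(\bar u-u)\le Ct^2d.$$

Hence $ct^2\le d+Ct\sqrt d$, and so $d\ge ct^2$. For the load $f_u$, (3.1) yields $V^*-V(\gamma)\ge ct^2-C\gamma t^6$. Take $t^4$ to be a small multiple of $1/\gamma$. ∎

Thus no entry of the table can be increased.

## 4. Consequences for the Algorithms

**4.1. Model Function.** Let $y^\circ\notin M$. The exact path-following rule of [15] aims to reduce $V^*-V$ by a factor $\tau\in(0,1)$, with $\tau\to0$ along the iteration. Before safeguarding, it proposes

$$\gamma^+=\frac{E+\gamma}\tau-E,\qquad E=\frac{\gamma^2r(y_\gamma)^2}{\|y_\gamma-y^\circ\|^2}.$$

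Theorem 3.2 gives $E=o(\gamma)$, so $\gamma/\tau\le\gamma^+\le2\gamma/\tau$ for large $\gamma$. If $\psi\in C^{1,1}$ and $f\in L^2$, the reduction achieved is therefore comparable to $\tau$. For the data of Theorem 3.3 it is comparable to $\tau^\beta$, and the target is missed by an unbounded factor.

**4.2. Stopping Criterion.** The outer Newton loop in [15, Section 3.3] stops when $r(y)$ is small. The next result states what this certifies. It may also be of use with error identities that require feasible approximations, such as those in [2].

**Corollary 4.1** *Let $\Omega$ and $\psi$ be as in Section 1.1. For all $y\in H^1_0(\Omega)$,*

$$\operatorname{dist}(y,M)\le C\big(r(y)+r(y)^{\bar\theta}\big),\qquad\bar\theta:=\frac{2\bar\beta}{1+\bar\beta}=\begin{cases}\min\big\{\frac23,\frac{2\alpha}{2\alpha+n-1}\big\},&\alpha<2,\\[2pt]\frac23,&\alpha=2.\end{cases}$$

*No larger exponent is valid for all positive $\psi\in\mathcal C^\alpha$.*

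*Proof.* If $d:=\operatorname{dist}(y,M)\le1$, combine (3.1) with Theorem 3.1. If $d>1$, apply this to the point at distance $1$ from $M$ on the segment from $y$ to its projection. By convexity its residual is at most $r(y)/d$, so $d\le Cr(y)$.

Since $J$ is Lipschitz on bounded sets, a larger exponent would improve Theorems 3.1 and 3.2 for $H^{-1}$ loads. This is excluded by Section 3.2. ∎

**4.3. Splitting.** Let $\Pi$ be the pointwise projection onto $\{|p|\le\psi\}$, and define $Ty\in H^1_0(\Omega)$ by $\Delta Ty=\operatorname{div}\Pi\nabla y$. A step of Algorithm 2.1 in [15] is $y\mapsto(y^\circ+\gamma Ty)/(1+\gamma)$. Its limit as $\gamma\to\infty$ is $T$.

**Corollary 4.2** *Let $\Omega$ and $\psi$ be as in Section 1.1. Then $T^jy$ converges to a point of $M$ with error $O(j^{-\bar\beta/(1-\bar\beta)})$, uniformly for bounded $y$. No larger exponent has this property for all positive $\psi\in\mathcal C^\alpha$.*

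*Proof.* The upper bound follows the standard argument for Hölder regular sets [4]. For $\bar y\in M$, the projection inequality gives $\|Ty-\bar y\|^2\le\|y-\bar y\|^2-r(y)^2$. By Corollary 4.1, $d_j:=\operatorname{dist}(T^jy,M)$ satisfies

$$d_{j+1}^2\le d_j^2-c\,d_j^{2/\bar\theta}.$$

Hence $d_j\le Cj^{-\bar\theta/(2-2\bar\theta)}=Cj^{-\bar\beta/(1-\bar\beta)}$. Also $\|T^iy-T^jy\|\le2d_j$ for $i\ge j$.

For optimality, start at $y_\gamma$ for the data of Theorem 3.3 if $\bar\beta<1/2$, and of Proposition 3.4(ii) otherwise. Then

$$\operatorname{dist}(y_\gamma,M)\ge c\,(V^*-V(\gamma))\ge c\gamma^{-\bar\beta}.$$

The Euler equation reads $\gamma(Ty_\gamma-y_\gamma)=y_\gamma-y^\circ$. Since $T$ is nonexpansive, $d_j\ge c\gamma^{-\bar\beta}-Cj/\gamma$. Take $\gamma^{1-\bar\beta}$ to be a large multiple of $j$. ∎

## 5. Conclusions

On convex or $C^2$ domains and for square integrable loads, the rational model has the correct order for every positive $C^{1,1}$ threshold. In each larger Hölder class this can fail, and the worst-case exponent is $\alpha/(\alpha+n-1)$. The loss occurs for the exact path, so it affects the Newton method of [15] and the splitting methods of [10, 15] alike.

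Re-entrant corners and discontinuous thresholds are not covered. We also do not claim that the bound for $\|y_\gamma-y^*\|$ in Theorem 3.2 is optimal.
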